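\documentclass[twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\mB}{\mathbf{B}}
\newcommand{\mP}{\mathbf{P}}
\newcommand{\mT}{\mathbf{T}}
\newcommand{\mW}{\mathbf{W}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\bigO}{\mathsf{O}}

\newtheoremstyle{colon}{}{}{}{}{\bfseries}{:}{ }{}
\theoremstyle{colon}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}
\title{Greedy Linear Computation Coding with Large Gaussian Codebooks: A Devil's Staircase}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Linear computation coding approximates a vector greedily by a sum of codewords whose weights are signed powers of two. We determine how much accuracy this restriction of the weights costs.

For Gaussian codebooks of rate $R$ in large dimension and a subexponential number of steps, the distortion follows an explicit circle map. The number of bits gained per addition is its rotation number $G(R)$. This function is a complete devil's staircase: It is continuous, yet rational and locally constant at almost every rate. It is never more than 0.17 bits below the rate-distortion limit $R$, and it meets that limit exactly at the integer rates. In particular, the lower bound on the distortion proposed by M\"uller, G\"ade, and Bereyhi fails in large dimension.

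For Gaussian target matrices that serve as their own codebook, we prove that $G(R)$ is achieved after a coarse initialization. One extra addition per column reduces the loss to less than 0.024 bits. For Gaussian codebooks of fixed size, by contrast, the mean distortion decays only polynomially, and we find the exponent.
\end{abstract}

\section{Motivation}
\label{sec:mot}

In dedicated hardware, a multiplication by a power of two is a mere shift of wires. Linear computation coding, introduced by M\"uller, G\"ade, and Bereyhi \cite{lcc}, exploits this to implement the fixed matrices of a neural network without multipliers. Each column of an $N\times K$ target matrix is built up from a codebook with $K=2^{RN}$ columns, one shifted codeword at a time. Every further codeword costs one addition per column. The merit of the method is therefore decided by the number of bits of accuracy that one addition buys.

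With real weights, rate-distortion theory gives the answer: $R$ bits. What is lost by allowing only powers of two? In \cite{lcc}, the rounding of the weight is modeled as a fresh, uniformly distributed error in every step. In that model, there is a loss at every rate, and no addition gains more than 2.38 bits, however large the codebook is.

In large dimension, however, the rounding error is not random. It is fixed by where the norm of the current residual lies between two adjacent powers of two. This position determines the gain of the current step, and the gain determines the next position. The algorithm is thus a dynamical system on a circle, one turn of which is one octave.

We derive this system and show that it locks onto a periodic orbit at almost every rate. At integer rates, which include the unit rate emphasized in \cite{lcc}, it locks onto the one position at which powers of two cost nothing. At all other rates, there is a loss, but a bounded one. The analysis also shows how to remove most of that loss.

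Section~\ref{sec:def} defines the algorithm, and Section~\ref{sec:art} reviews earlier work. The results are stated in Section~\ref{sec:res} and proven in Section~\ref{sec:ana} and the appendix. Section~\ref{sec:num} lists numerical values. Section~\ref{sec:con} concludes with the questions that remain open.

Matrices are set in boldface. The symbols $\|\cdot\|$, $\langle\cdot,\cdot\rangle$, and $\E[\cdot]$ denote the Euclidean norm, the inner product, and the expectation. We write $\hat v=v/\|v\|$, denote the $n$-th iterate of a map $f$ by $f^n$, and abbreviate independent and identically distributed as IID.

\section{Greedy Wiring}
\label{sec:def}

We use the greedy rule of \cite{lcc} in the form spelled out in \cite{dcc,graph}.

\begin{definition}
\label{def:greedy}
Given a codebook $\mB=[b_1,\dots,b_K]$ and a target $t\in\R^N$, \textit{greedy wiring} starts from the residual $e_0=t$ and sets
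\begin{equation}
e_{n+1}=e_n-\omega b_k,
\end{equation}
where $k$ and $\omega\in\{0,\pm2^{\Z}\}$ jointly minimize $\|e_{n+1}\|$. The distortion after $n$ steps is $D_n=\|e_n\|^2$.
\end{definition}

All steps use the same codebook. The approximation $t-e_n$ requires at most $n-1$ additions.

\begin{definition}
\label{def:multi}
Given a target matrix $\mT=[t_1,\dots,t_K]$ and an initial matrix $\mP_0$, \textit{multiple wiring} forms $\mP_{\ell+1}=\mP_\ell\mW_{\ell+1}$ as follows: The $k$-th column of $\mP_{\ell+1}$ is the approximation of $t_k$ after two greedy steps with codebook $\mP_\ell$.
\end{definition}

Each wiring matrix $\mW_\ell$ is charged $K$ additions, as in \cite{lcc}. When $\mP_\ell$ approaches $\mT$, the target matrix becomes its own codebook.

A matrix is called \textit{Gaussian}, if its entries are IID normal with zero mean and variance $1/N$. The variance only fixes the unit of length. The matrix has \textit{rate} $R>0$, if $K=\lceil2^{RN}\rceil$.

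\section{State of the Art}
\label{sec:art}

\subsection{Linear Computation Coding}

Rounding a real number to the nearest signed power of two changes it by at most one third of its magnitude. A codeword at angle $\alpha$ to the residual therefore guarantees
\begin{equation}
\label{round}
D_{n+1}\le\left(1-\tfrac89\cos^2\alpha\right)D_n .
\end{equation}
For a Gaussian codebook of rate $R$, the smallest value of $\sin^2\alpha$ tends to $4^{-R}$ as $N\to\infty$ \cite{lcc}.

\begin{example}
\label{ex:bench}
The worst rounding error leads to the factor $(1+8\cdot4^{-R})/9$ per step. Reference \cite{lcc} instead averages over a uniform rounding error and proposes a lower bound on $\E[D_n]/D_0$. For $N\to\infty$, that bound becomes
\begin{equation}
\label{bench}
\left(\frac{1+26\cdot4^{-R}}{27}\right)^{n}.
\end{equation}
It agrees well with the simulations at unit rate in \cite{lcc} for $N>6$, and it is our benchmark.
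\end{example}

Later work has extended the framework \cite{alg}, replaced the greedy rule by exhaustive and reduced-state search \cite{dcc}, and adapted the graph of additions to pipelining \cite{graph}. The comparisons in \cite{dcc,graph} rest on simulation. To our knowledge, the exact gain per addition has not been found for any rate.

Our question concerns this family of algorithms. The cost of the best possible adder network is a different matter, for which we refer to \cite{pip} and \cite[Sec.~6.4]{twig}.

\subsection{Random Codebooks and Circle Maps}

Greedy wiring is a quantized form of matching pursuit \cite{mallat}. With freely scaled, independent codebooks, stepwise encoding attains the Gaussian rate-distortion function \cite{equitz,sparc}. The distortion of a single Gaussian codebook with mismatched variance is also known \cite{dembo}. It is the function $d_R$ below, which we rederive in a convenient form. Our contribution is the dynamics that results, when the algorithm chooses the mismatch itself and reuses one codebook.

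Let $f:\R\to\R$ be continuous and strictly increasing with $f(\theta+1)=f(\theta)+1$. By Poincar\'e's theory \cite[Sec.~11.1]{katok}, there is a unique \textit{rotation number} $G$ such that
\begin{equation}
\label{rot}
|f^n(\theta)-\theta-nG|<1\qquad\text{for all }\theta,\,n .
\end{equation}
It is nondecreasing in $f$ and continuous under uniform convergence.

Khanin and Vul \cite{khanin} showed that, for a smooth map with a single kink, the rotation number of $f+c$ is rational for almost every constant $c$. Our maps do not depend additively on their parameter, so the appendix proves the version of their theorem that we need. In quantization, a staircase of this kind is known from sigma-delta modulators with leaky integrators \cite{feely}.

\section{Gain per Addition}
\label{sec:res}

\subsection{Distortion Map}

The \textit{coordinates} of a codeword $b$ with respect to a residual $e\ne0$ are $x=\langle b,\hat e\rangle$ and $y=\|b-x\hat e\|$. A large Gaussian codebook of rate $R$ will be shown to fill the region $\Omega_R=\{(x,y):y>0,\ J(x,y)\le R\}$, where
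\begin{equation}
J(x,y)=\frac{x^2+y^2-1-\ln y^2}{\ln4}.
\end{equation}
This region is compact, convex, and symmetric in $x$. For $u,D>0$, define
\begin{align}
d_R(u)&=\min_{(x,y)\in\Omega_R}\ (\sqrt u-x)^2+y^2,\\
F_R(D)&=\min_{a\in\Z}\ 4^a\,d_R(4^{-a}D),
\label{map}
\end{align}
and set $F_R(0)=0$. Thus, $F_R(D)$ is the least distortion that one step can reach from distortion $D$ with a codeword whose coordinates lie in $\Omega_R$. In terms of the accuracy in bits, $\theta=-\log_4D$, the map reads
\begin{equation}
f_R(\theta)=-\log_4F_R(4^{-\theta}).
\end{equation}
Let $v_0=\frac13\ln4$ and $c_0=(v_0-1-\ln v_0)/\ln4<0.17$.

\begin{lemma}
\label{lem:map}
\begin{enumerate}
\item[(i)] The map $f_R$ is continuous and strictly increasing, and $f_R(\theta+1)=f_R(\theta)+1$.
\item[(ii)] The gain $f_R(\theta)-\theta$ lies in $[R-c_0,R]$ and exceeds $R/2$. It equals $R$ for exactly one $\theta$ modulo 1.
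\item[(iii)] Modulo 1, the map has a single kink $\vartheta_R$, which is continuous in $R$. For every compact interval of positive rates, there are $c_1,c_2,\Lambda,\beta>0$ such that $\ln f_R'$ is $\Lambda$-Lipschitz between kinks, its jump at a kink has magnitude at least $\beta$, and, for $R'>R$,
\begin{equation}
\label{speed}
c_1\le\frac{f_{R'}(\theta)-f_R(\theta)}{R'-R}\le c_2 .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{definition}
The \textit{gain per addition} $G(R)$ is the rotation number of $f_R$.
\end{definition}

\subsection{Single Wiring Matrix}

\begin{theorem}
\label{thm:dyn}
Let $\mB$ be Gaussian with rate $R$, and let $0<\epsilon<R$. There is a $\delta>0$ such that greedy wiring obeys the following for all large $N$:
\begin{enumerate}
\item[(a)] With probability at least $1-\exp(-2^{\delta N})$, we have $D_{n+1}\le F_{R-\epsilon}(D_n)$ for all targets and all $n$.
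\item[(b)] For any fixed target $t\ne0$, with probability at least $1-2^{-\delta N}$, we have $D_{n+1}\ge F_{R+\epsilon}(D_n)$ for all $n\le2^{\delta N}$.
\end{enumerate}
\end{theorem}

Since the maps are increasing, $D_n$ lies between $F_{R+\epsilon}^n(D_0)$ and $F_{R-\epsilon}^n(D_0)$. For fixed $n$ and $D_0$, it thus converges to $F_R^n(D_0)$ in probability and in mean. If $n\to\infty$ with $\log n=o(N)$, then \eqref{rot} and the continuity of $G$ give
\begin{equation}
\label{exponent}
\frac1n\log_4\frac{D_0}{D_n}\to G(R)
\end{equation}
in probability. The same limit holds with $\E[D_n]$ in place of $D_n$, because the failure probability in (a) is negligible against $4^{-nR}$.

\begin{theorem}
\label{thm:stair}
The function $G$ is continuous and nondecreasing on $(0,\infty)$ and has the following properties:
\begin{enumerate}
\item[(a)] $R-c_0\le G(R)\le R$, with $G(R)=R$ if and only if $R$ is an integer.
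\item[(b)] $G$ takes every positive rational value on an interval of positive length.
\item[(c)] The rates with irrational $G(R)$ have Lebesgue measure zero. Hence, $G'(R)=0$ almost everywhere.
\end{enumerate}
\end{theorem}

At almost every rate, a small increase of $R$ thus enlarges the codebook exponentially without changing the gain per addition at all.

\begin{example}
At unit rate, the limit of $\E[D_n]/D_0$ is below $4^{1-n}$ by \eqref{rot}, whereas \eqref{bench} equals $(5/18)^n$. For every $n\ge14$ and every norm of the target, greedy wiring violates the lower bound proposed in \cite{lcc}, once $N$ is large.
\end{example}

\begin{example}
Fix $n$, and allow real weights and exhaustive search. The relative squared distance of $t$ to the span of $n$ given codewords is beta distributed with parameters $\frac{N-n}2$ and $\frac n2$. It is below $4^{-nR-\epsilon}$ with probability at most $2^{-(nR+\epsilon)N+o(N)}$. The standard union bound over $K^n$ spans, cf.\ \cite{fletcher}, shows that at most $nR$ bits are gained as $N\to\infty$. At integer rates, greedy wiring with powers of two loses less than one bit against this ideal, in total over all $n$ steps.
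\end{example}

\subsection{Multiple Wiring Matrices}

A Gaussian codebook cannot be applied to a vector cheaply. The next result needs no such codebook.

\begin{theorem}
\label{thm:multi}
Let $\mT$ be Gaussian with rate $R$, and let $\epsilon>0$ and $0<\lambda<\sqrt{1-4^{-R}}$. There is a constant $A$ such that the following holds with probability tending to one as $N\to\infty$:
\begin{enumerate}
\item[(a)] If every column of $\mP_0$ approximates its target column with relative error at most $\lambda$, then, for all $\ell$, every column of $\mP_\ell$ has relative error at most
\begin{equation}
A\,2^{-(G(R)-\epsilon)\ell}.
\end{equation}
\item[(b)] Fix a positive integer $M$, on which $A$ may depend, and divide each target column $t_k$ by $\gamma_k=1+(k\bmod M)/M$. For this target matrix, (a) holds with $R-0.37/M^2$ in place of $G(R)$.
\end{enumerate}
\end{theorem}

Section~\ref{sec:cost} supplies a suitable $\mP_0$. Including its cost, relative error $2^{-q}$ in all columns is reached with at most
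\begin{equation}
\label{cost}
\left(\frac R{G(R)}+\epsilon\right)\frac{q+\bigO(\log\log K)}{\log_2K}
\end{equation}
additions per matrix entry. At integer rates and for $q\gg\log\log K$, this proves that the leading term of the empirical formula $(2+q)/\log_2K$ of \cite{lcc} is achieved.

The scaling in (b) is undone by multiplying the $k$-th input by $\gamma_k$. For $M=4$, the factors are $1$, $1+\frac14$, $1+\frac12$, and $2-\frac14$. A single addition per column, spent once, therefore bounds the asymptotic loss per wiring matrix by 0.024 bits at every rate.

\subsection{Codebooks of Fixed Size}

For the mean distortion, some limit on the number of steps in \eqref{exponent} is necessary.

\begin{theorem}
\label{thm:fixed}
Fix $2\le N\le K$ and $t\ne0$, and let $\mB$ be Gaussian. Almost surely, $D_n$ decays at least exponentially in $n$. However, $\E[D_n]$ and $\E[D_n^2]$ are both of exact order $n^{-(K-N+1)/2}$.
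\end{theorem}

The ratio of the variance to the squared mean thus grows like $n^{(K-N+1)/2}$, as rare codebooks dominate the average. This may explain the jitter observed in \cite{lcc} for $N=6$, which did not subside with ten times more samples.

\section{Performance Analysis}
\label{sec:ana}

\subsection{Single Step}
\label{sec:step}

We prove Lemma~\ref{lem:map}. The left side of
\begin{equation}
\label{zeq}
(1-z)^2u+z-1-\ln z=R\ln4
\end{equation}
falls from $\infty$ to $0$ on $0<z<1$, with derivative $-(1-z)(2u+1/z)$. So there is a unique root $z$, and it is smooth in $(u,R)$. The point $((1-z)\sqrt u,\sqrt z)$ satisfies $J=R$. It is a stationary point of the convex Lagrangian
\[
(\sqrt u-x)^2+y^2+\frac{z\ln4}{1-z}\,J(x,y)
\]
and, therefore, attains $d_R(u)$. Together with implicit differentiation of \eqref{zeq}, this gives
\begin{align}
d_R(u)&=z^2u+z, &\frac{\partial z}{\partial u}&=\frac{z(1-z)}{1+2zu},\label{dform}\\
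\frac{\partial d_R}{\partial u}&=z, &\frac{\partial d_R}{\partial R}&=-\frac{z\ln4}{1-z}.\label{dder}
\end{align}

Let $\kappa(u)=d_R(u)/u$, so that $F_R(D)=D\min_a\kappa(4^{-a}D)$. By \eqref{zeq}--\eqref{dder},
\begin{equation}
\kappa'(u)=\frac{z\,[(1-z)u-1]}{u^2}=\frac{z\ln(4^Rz)}{(1-z)u^2}.
\end{equation}
The root $z$ increases with $u$ and equals $4^{-R}$ at $u^*=1/(1-4^{-R})$. Hence, $\kappa'$ is negative below $u^*$ and positive above it, and $\kappa(u^*)=4^{-R}$. There is thus a unique $u_0\in(u^*/4,u^*)$ with $\kappa(u_0)=\kappa(4u_0)$, it is continuous in $R$, and
\begin{equation}
F_R(D)=d_R(D)\qquad\text{for }u_0\le D\le4u_0.
\end{equation}
Together with $F_R(4D)=4F_R(D)$ and $z>0$, this proves (i), the upper bound in (ii), and its case of equality.

On this branch, $f_R'=1+u\kappa'/\kappa$ is smooth and positive. It is less than 1 at $u_0$ and greater than 1 at $4u_0$, so $\vartheta_R=-\log_4u_0$ is a kink. Moreover,
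\[
-\frac{\partial}{\partial R}\log_4 d_R(u)=\frac1{(1-z)(1+zu)}>0 .
\]
For rates in a compact interval, only values of $u$ in a compact set matter in \eqref{map}. All constants in (iii) now follow by compactness.

For the lower bounds in (ii), take $0<\mu<1$ and put $v=(1-\mu)u$. The point $\sqrt v\,(\sqrt{1-\mu},\sqrt\mu)$ has squared distance $\mu u$ from $(\sqrt u,0)$ and satisfies
\begin{equation}
\label{polar}
J=\log_4\frac1\mu+\frac{v-1-\ln v}{\ln4}.
\end{equation}
A suitable shift $a$ places $v$ in $[v_0,4v_0]$, where the last term is at most $c_0$. For $R>c_0$, the choice $\mu=4^{c_0-R}$ shows that the gain is at least $R-c_0$. This exceeds $R/2$ for $R\ge3$. For $R<3$, apply \eqref{round} to the point
\begin{equation}
\label{point}
\bigl(\sqrt{1-4^{-R}},\,2^{-R}\bigr)\in\Omega_R
\end{equation}
and note that $(1+8\cdot4^{-R})/9<2^{-R}$. This completes Lemma~\ref{lem:map}.

Continuity and monotonicity of $G$ follow from \eqref{speed}, and the bounds in Theorem~\ref{thm:stair}(a) from (ii). Let $\theta^*=-\log_4u^*$. For integer $R$, the orbit of $\theta^*$ is $\theta^*+nR$, so $G(R)=R$. Otherwise, no two consecutive steps can both gain $R$. The continuous periodic function $f_R^2(\theta)-\theta$ then has a maximum below $2R$, so $G(R)<R$. Parts (b) and (c) are proven in the appendix.

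\subsection{Dense Codebooks}

For a fixed residual, the coordinates of a Gaussian codeword have a density proportional to
\[
y^{N-2}e^{-N(x^2+y^2)/2}\ \propto\ 2^{-(N-2)J(x,y)}\,e^{-x^2-y^2}.
\]
As $J$ is continuous with minimum $J(0,1)=0$, the right side has integral $2^{o(N)}$. This has two consequences. First, for every $r>0$,
\begin{equation}
\label{ld}
\Pr\{(x,y)\notin\Omega_r\}\le2^{-rN+o(N)}.
\end{equation}
Second, a fixed disc around a point with $J=r$ has probability at least $2^{-rN-o(N)}$.

Call a codebook \textit{$\zeta$-dense}, if, for every residual and every point of $\Omega_R$, some codeword has coordinates within distance $\zeta$ of that point.

\begin{lemma}
\label{lem:dense}
\begin{enumerate}
\item[(i)] For every $\zeta>0$, there is a $\delta>0$ such that, for large $N$, a Gaussian codebook with $2^{RN-o(N)}$ columns is $\zeta$-dense with probability at least $1-\exp(-2^{\delta N})$.
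\item[(ii)] For every $0<\epsilon<R$, there is a $\zeta>0$ such that every greedy step with a $\zeta$-dense codebook obeys $D_{n+1}\le F_{R-\epsilon}(D_n)$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
(i) Cover $\Omega_R$ by finitely many discs of radius $\zeta/4$ centered at interior points. For some $\delta>0$, each has probability at least $2^{-(R-2\delta)N}$. Let $H$ bound the norms of all points in the discs. Choose $e^{\bigO(N)}$ directions such that every direction is within angle $\zeta/(2H)$ of one of them. The probability that some disc is empty for some chosen direction is at most $e^{\bigO(N)}\exp(-2^{2\delta N-o(N)})$.

The coordinates of $b$ are $\|b\|(\cos\alpha,\sin\alpha)$, where $\alpha$ is its angle to the residual. For a codeword in a disc, passing from a chosen direction to a nearby one thus moves them by at most $\zeta/2$. The discs have diameter $\zeta/2$, and the claim follows.

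(ii) Let $y_{\min}>0$ be the least ordinate in $\Omega_R$. Take the shift $a$ and the point that attain $F_R(D_n)$. Then $\sqrt{D_{n+1}}\le\sqrt{F_R(D_n)}+2^a\zeta$ and $\sqrt{F_R(D_n)}\ge2^ay_{\min}$. Hence, $D_{n+1}\le(1+\zeta/y_{\min})^2F_R(D_n)$. By \eqref{speed}, $F_{R-\epsilon}\ge4^{c_1\epsilon}F_R$, so a small $\zeta$ suffices.
\end{IEEEproof}

Lemma~\ref{lem:dense} proves Theorem~\ref{thm:dyn}(a).

\subsection{Reuse of the Codebook}

Theorem~\ref{thm:dyn}(b) needs more care. The residual depends on the codebook. As the weights are rounded, it also stays correlated with the codewords selected before. We show that neither effect helps.

Define the constants
\begin{gather*}
\tau=\sqrt{1-2^{-R}},\qquad\sigma=4^{-R}(1-2^{-R/2}),\\
\eta=\tau\bigl(1-\sqrt{1-\sigma^2}\bigr).
\end{gather*}
It suffices to treat small $\epsilon$. Every step of $f_R$ gains more than $R/2$, so we may assume $\epsilon<\min\{R/4,\eta^2/8\}$ and
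\begin{equation}
\label{kbar}
\bar\kappa:=\sup_{D>0}\frac{F_{R-\epsilon}(D)}D<2^{-R}4^{-\epsilon}.
\end{equation}
For a codeword $b$, let $g$ be its component orthogonal to $e_n$. Call the step from $e_n$ to $e_{n+1}$ \textit{regular}, if
\begin{enumerate}
\item $D_{n+1}\le F_{R-\epsilon}(D_n)$,
\item the selected codeword $b$ has not been used before and has coordinates in $\Omega_{R+\epsilon}$, and
\item $|\langle\hat g,\hat b_k\rangle|\le\eta$ for all codewords $b_k$ used before.
\end{enumerate}
Condition 2 implies $D_{n+1}\ge F_{R+\epsilon}(D_n)$. We must therefore show that all steps are regular with high probability.

\subsubsection{Used Codewords}
After $n$ regular steps, all used codewords satisfy
\begin{equation}
\label{inv}
|\langle\hat e_n,\hat b_k\rangle|\le\tau .
\end{equation}
We prove this by induction. Let a regular step select $b$ at angle $\alpha$ to $e_n$. Equation \eqref{polar} with $v=\|b\|^2$ and $\mu=\sin^2\alpha$ gives $\sin^2\alpha\ge4^{-R-\epsilon}$. The step leaves the component of the residual orthogonal to $b$ unchanged. Hence,
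\[
1-\langle\hat e_{n+1},\hat b\rangle^2=\frac{D_n\sin^2\alpha}{D_{n+1}}\ge\frac{4^{-R-\epsilon}}{\bar\kappa}>2^{-R},
\]
which is \eqref{inv} for the new codeword.

Let $\psi$ be the angle between $e_n$ and $e_{n+1}$. The triangle inequality gives $\|\omega b\|\ge(1-\sqrt{\bar\kappa})\|e_n\|$, so
\[
\sin\psi=\frac{\|\omega b\|\sin\alpha}{\|e_{n+1}\|}\ge\sigma .
\]
Since $\hat e_{n+1}=\hat e_n\cos\psi\pm\hat g\sin\psi$, every older codeword obeys $|\langle\hat e_{n+1},\hat b_k\rangle|\le\tau\sqrt{1-\sigma^2}+\eta=\tau$.

By \eqref{inv}, subtracting any real multiple of a used codeword leaves a distortion of at least $2^{-R}D_n>\bar\kappa D_n$. So, after regular steps, a step that meets condition 1 selects an unused codeword.

\subsubsection{Unused Codewords}
Let $n\le2^{\epsilon N/4}$. Condition on the indices, weights, and values of the codewords selected in the first $n$ steps, and suppose that these steps are regular. Ties with unused codewords have probability zero. The unused codewords are then independent, and each is Gaussian conditioned on avoiding the set
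\[
\mathcal E=\bigcup_{i<n}\Bigl\{b:\ \min_\omega\|e_i-\omega b\|^2<D_{i+1}\Bigr\}.
\]
By condition 1, a vector in the $i$-th set has coordinates outside $\Omega_{R-\epsilon}$ with respect to $e_i$. By \eqref{ld}, $\mathcal E$ has probability at most $n2^{-(R-\epsilon)N+o(N)}\le\frac12$. The conditioning thus at most doubles any probability concerning a single unused codeword.

Call an unused codeword \textit{bad} in either of two cases: Its coordinates with respect to $e_n$ lie outside $\Omega_{R+\epsilon}$, or they lie outside $\Omega_{R-2\epsilon}$ and it violates condition 3. Without conditioning, $\hat g$ is independent of the coordinates and uniform on the unit sphere of an $(N-1)$-dimensional space. The cap bound \cite[Lemma~2.2]{ball} gives
\[
\Pr\{|\langle\hat g,\hat b_k\rangle|>\eta\}\le2e^{-(N-1)\eta^2/2}\le2^{-4\epsilon N+o(N)}.
\]
The conditional probability that a bad codeword exists is, therefore, at most
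\[
2K\left[2^{-(R+\epsilon)N}+n\,2^{-(R+2\epsilon)N}\right]2^{o(N)}\le2^{-\epsilon N+o(N)}.
\]

Suppose that no codeword is bad and that the event of Theorem~\ref{thm:dyn}(a) holds. The next step then meets condition 1 and selects an unused codeword. Its coordinates lie outside $\Omega_{R-2\epsilon}$, because $F_{R-2\epsilon}>F_{R-\epsilon}$. As it is not bad, conditions 2 and 3 hold, too. Summing over the position of the first irregular step bounds the failure probability by $2^{-3\epsilon N/4+o(N)}$ plus that of part (a). This proves Theorem~\ref{thm:dyn}(b).

\subsection{Target Matrix as Codebook}

We prove Theorem~\ref{thm:multi}. The first of the two greedy steps for $t_k$ may select the $k$-th column of $\mP_\ell$ with weight 1. The residual that enters the second step is thus no longer than the previous error of that column. In particular, no error ever increases.

Fix a small $\zeta$. By Lemma~\ref{lem:dense}(i), we may assume that $\mT$ is $\zeta$-dense. For any residual $e$, some column $t_j$ has coordinates within $\zeta$ of the unit vector \eqref{point}. Its current approximation $p_j$ satisfies
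\[
\langle\hat e,\hat p_j\rangle\ge\frac{\sqrt{1-4^{-R}}-\zeta-\lambda(1+\zeta)}{2(1+\zeta)},
\]
which is a positive constant for small $\zeta$. By \eqref{round}, every wiring matrix reduces all errors by a constant factor.

Coordinates are 1-Lipschitz functions of the codeword, and the columns that make $\mT$ dense have bounded norms. So, after a number of wiring matrices that does not depend on $N$, all $\mP_\ell$ are $2\zeta$-dense. From then on, Lemma~\ref{lem:dense}(ii) and the monotonicity of the map show that each wiring matrix takes the squared error $D$ of a column to at most $F_{R-\epsilon'}(D)$. Here, $\epsilon'$ can be made arbitrarily small by the choice of $\zeta$. Part (a) follows from \eqref{rot} and the continuity of $G$.

For part (b), apply Lemma~\ref{lem:dense}(i) to each of the $M$ classes of unscaled columns. The available scale factors are now $2^a/\gamma_k$, and the ratio of adjacent ones is at most $1+1/M$. In \eqref{polar}, we can thus arrange that $(1+1/M)^{-1}\le v\le1+1/M$. Then $v-1-\ln v\le1/(2M^2)$. So some point of $\Omega_R$ and some available scale factor gain at least $R-1/(2M^2\ln4)>R-0.37/M^2$ bits. The rest of the argument is unchanged.

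\subsection{Computational Cost}
\label{sec:cost}

It remains to find $\mP_0$. Split the rows evenly into $h=\lceil1/R\rceil+1$ blocks. For large $N$, each has at most $\log_2K$ rows. Take as codebook all vectors of zeros and ones that are supported within one block. These are $h$ binary mailman codebooks, each of which costs fewer than $2K$ additions \cite[Appendix]{lcc}.

In any unit vector, the entries of one sign within one block carry energy at least $1/(2h)$. Let $r_1\ge r_2\ge\dots$ be their magnitudes. Since $\sum_{i\le N}1/i\le1+\ln N$, some $i$ satisfies
\[
i\,r_i^2\ge\frac1{2h(1+\ln N)}.
\]
The indicator vector of the $i$ largest of these entries has $\cos^2\alpha\ge i\,r_i^2$. By \eqref{round}, $\bigO(\log N)$ greedy steps reach relative error $\lambda$ for every target. Thus, $\mP_0$ costs $\bigO(K\log N)$ additions. Adding $K$ additions per wiring matrix and dividing by $NK$ gives \eqref{cost}.

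One may also start from the matrix $[\mathbf I\ \mathbf 0]$ used in \cite{lcc}, if the target is augmented to $[\mathbf I\ \mT]$. The unit vectors then reproduce themselves and remain in the codebook. They guarantee $\cos^2\alpha\ge1/N$, so relative error $\lambda$ is reached after $\bigO(N)$ wiring matrices. From there, the proof of Theorem~\ref{thm:multi} applies.

\section{Numerical Values}
\label{sec:num}

Table~\ref{tab} compares $G(R)$ with the two estimates of Example~\ref{ex:bench}. Both estimates saturate, as they fix the codeword by its angle and round the weight afterwards. The joint minimization can instead pick a codeword whose length suits a power of two.

\begin{table}[h]
\centering
\caption{Bits gained per addition for $N\to\infty$.}
\label{tab}
\begin{tabular}{||l||c|c|c|c|c|}
\hline
Rate $R$ & 1 & 2 & 3 & 4 & $\to\infty$\\
\hline\hline
Worst rounding error & 0.79 & 1.29 & 1.50 & 1.56 & 1.58\\
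Benchmark \eqref{bench} & 0.92 & 1.68 & 2.13 & 2.31 & 2.38\\
Exact gain $G(R)$ & 1 & 2 & 3 & 4 & $\infty$\\
\hline
\end{tabular}
\end{table}

The rotation number equals an integer $j$ if and only if $f_R(\theta)-\theta$ takes the value $j$. That plateau thus begins at $R=j$ and ends where $\kappa(u_0)=4^{-j}$. Evaluating \eqref{zeq} and \eqref{dform} gives approximately $[1,1.10]$, $[2,2.15]$, and $[3,3.16]$ for the first three integer plateaus.

These are limits for large dimension. At the sizes simulated in \cite{lcc}, where $N\le20$, the norms of the codewords fluctuate strongly, and we expect the plateaus to be smoothed out.

\section{Conclusions \& Outlook}
\label{sec:con}

For large Gaussian codebooks and subexponentially many steps, powers of two cost greedy wiring exactly $R-G(R)$ bits per addition. This loss vanishes precisely at the integer rates and never exceeds 0.17 bits. In multiple wiring, it can be made arbitrarily small by spreading the norms of the columns over an octave.

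Three questions remain open. For multiple wiring, we have shown that $G(R)$ is achieved, but not that it cannot be exceeded at non-integer rates. We have not proven convergence from $[\mathbf I\ \mathbf 0]$ without keeping the unit vectors. Finally, the staircase of Theorem~\ref{thm:stair} and the power law of Theorem~\ref{thm:fixed} describe opposite orders of limits. The transition between them would tell from which dimension on the plateaus matter in practice.

\section*{Appendix}

\subsection*{Completeness of the Staircase}

We prove Theorem~\ref{thm:stair}(b) and (c). The idea is to compare the width of a plateau with its distance to the rates of nearby gain.

Let $p/m>0$ be a fraction in lowest terms. By Lemma~\ref{lem:map}, the function $R\mapsto f_R^m(\vartheta_R)-\vartheta_R$ is continuous, at most $p$ at $R=p/m$, and at least $p$ at $R=p/m+c_0$. It thus equals $p$ at some rate $R^*$ in between. For $f=f_{R^*}$, the kink is periodic, and $G(R^*)=p/m$. Fix a compact interval $\mathcal I$ of positive rates with $R^*$ in its interior, and take the constants of Lemma~\ref{lem:map}(iii) for $\mathcal I$. All rates below lie in $\mathcal I$.

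Order the orbit of the kink and its integer translates as $\dots<\theta_0<\theta_1<\cdots$ with $\theta_0=\vartheta_{R^*}$. Then $\theta_{j+m}=\theta_j+1$ and $f(\theta_j)=\theta_{j+p}$. The gaps $[\theta_j,\theta_{j+1}]$ have widths $w_j$, which sum to 1 over a period. Put
\[
S=\sum_{j=0}^{m-1}\frac1{w_j}\ge m^2 .
\]

Describe a point of gap $j$ by its relative position $(\theta-\theta_j)/w_j$. In relative positions, $f$ acts from gap $j$ to gap $j+p$ as a smooth increasing bijection $\phi_j$ of $[0,1]$. The function $\ln\phi_j'$ is $\Lambda w_j$-Lipschitz and vanishes somewhere, so $|\ln\phi_j'|\le\Lambda w_j$. In $m$ steps, an orbit visits each gap once modulo 1. Hence, up to $m$ steps distort relative distances by a factor between $e^{-\Lambda}$ and $e^{\Lambda}$.

Now let $R=R^*+\varrho$. By \eqref{speed}, a step of $f_R$ is a step of $f$ followed by a displacement in the direction of $\varrho$. Its relative size lies between $c_1|\varrho|/w$ and $c_2|\varrho|/w$, where $w$ is the width of the gap entered. Compare the orbits of $f_R$ and $f$ from a common starting point for $m$ steps. Summing the displacements shows:
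\begin{itemize}
\item Up to and including the first step at which the $f_R$-orbit leaves the gaps visited by the $f$-orbit, the relative positions differ by at most $c_2e^\Lambda|\varrho|S$.
\item If it does not leave them, they finally differ by at least $c_1e^{-\Lambda}|\varrho|S$.
\end{itemize}

\textit{Width of the plateau.}
Let $\Phi$ be the $m$-step return map of gap 0 in relative positions. By the chain rule, $\ln\Phi'$ is $\Lambda e^\Lambda$-Lipschitz, and
\[
\ln\frac{\Phi'(1)}{\Phi'(0)}=\sum_{j=0}^{m-1}\ln\frac{f'(\theta_{j+1}-)}{f'(\theta_j+)}=\ln\frac{f'(\theta_0-)}{f'(\theta_0+)}.
\]
So $|\ln\Phi'|\ge\beta/2$ at one end of $[0,1]$. On the adjacent interval of length $\nu=\min\{\frac12,\beta/(4\Lambda e^\Lambda)\}$, the function $\ln\Phi'$ keeps its sign and has magnitude at least $\beta/4$. As $\Phi$ fixes both ends, some $\xi\in\{\nu,1-\nu\}$ satisfies
\[
|\Phi(\xi)-\xi|\ge\chi:=\nu\min\{e^{-\Lambda},1-e^{-\beta/4}\}.
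\]
For $m$ steps, the $f$-orbit of the corresponding point $\theta$ keeps a relative distance of at least $\nu e^{-\Lambda}\ge\chi$ from the ends of its gaps.

Let $|\varrho|\le\chi/(c_2e^\Lambda S)$. The $f_R$-orbit of $\theta$ then stays in the same gaps and deviates by at most $\chi$. If $\Phi(\xi)<\xi$ and $\varrho\ge0$, we get $f_R^m(\theta)\le\theta+p$. This gives $G(R)\le p/m$, and monotonicity forces equality. If $\Phi(\xi)>\xi$, the same argument works for $\varrho\le0$. Thus, within $\mathcal I$, we have $G=p/m$ on an interval with end point $R^*$ and length
\begin{equation}
\label{width}
\frac{\chi}{c_2e^\Lambda S}.
\end{equation}
This proves part (b).

\textit{Distance to the plateau.}
Let $\varrho\ge e^\Lambda/(c_1S)$. Within $m$ steps, the $f_R$-orbit of any $\theta_j$ reaches or passes the right end of its gap. By monotonicity, it does not fall behind the $f$-orbit of that end again. So $f_R^m(\theta_j)\ge\theta_{j+1}+p$ for all $j$. Iterating $m$ times gives $G(R)\ge p/m+1/m^2$. Negative $\varrho$ is symmetric. Therefore,
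\begin{equation}
\label{dist}
\left|G(R)-\frac pm\right|<\frac1{m^2}\quad\Longrightarrow\quad|R-R^*|<\frac{e^\Lambda}{c_1S}.
\end{equation}

\textit{Measure of the remaining rates.}
Let $G(R)$ be irrational. By Dirichlet's theorem, infinitely many fractions in lowest terms satisfy the premise of \eqref{dist}. For all but finitely many of them, $\mathcal I=[G(R)/2,R+1]$ contains $R^*$ and the whole interval \eqref{width}, so the constants do not depend on the fraction.

By \eqref{width} and \eqref{dist}, a neighborhood of $R$ with radius $\bigO(1/S)$ contains a piece of a plateau that fills a fixed fraction of it. As $S\to\infty$, the rate $R$ is not a density point of the set of rates with irrational gain. This set is measurable and contains none of its density points. By Lebesgue's density theorem, it has measure zero. This proves part (c).

\subsection*{Mean Distortion for Fixed Size}

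We prove Theorem~\ref{thm:fixed}. Constants may depend on $N$, $K$, and $t$. Let
\[
\gamma=\min_{\|u\|=1}\max_k|\langle u,\hat b_k\rangle| .
\]
Almost surely, $\gamma>0$, and \eqref{round} gives $D_n\le D_0e^{-8n\gamma^2/9}$.

For a fixed unit vector $u$, the event $|\langle u,\hat b_k\rangle|\le\epsilon$ has probability of exact order $\epsilon$. The sphere has an $\epsilon$-net of $\bigO(\epsilon^{1-N})$ points. If $\gamma\le\epsilon$, then all $K$ correlations with some point of the net are at most $2\epsilon$ in magnitude. Hence, $\Pr\{\gamma\le\epsilon\}=\bigO(\epsilon^{K-N+1})$ and
\[
\frac{\E[D_n]}{D_0}\le\int_0^\infty\Pr\Bigl\{\gamma^2\le\frac{9r}{8n}\Bigr\}e^{-r}\,\mathrm dr=\bigO\bigl(n^{-\frac{K-N+1}2}\bigr).
\]
The same order bounds $\E[D_n^2]\le D_0\,\E[D_n]$.

For the converse, the selected weight $\omega$ is at least as good as $\omega/2$. This means $\omega\langle e_i,b\rangle\ge\frac34\|\omega b\|^2$, and so $\|\omega b\|^2\le2(D_i-D_{i+1})$. By the Cauchy--Schwarz inequality, the lengths of the first $n$ steps sum to at most $\sqrt{2n}\,\|t\|$.

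Let $u$ be a unit normal to $b_1,\dots,b_{N-1}$. With a positive probability that does not depend on $n$, we have $|\langle u,\hat t\rangle|\ge\frac12$. Given $u$, the other $K-N+1$ codewords all satisfy $|\langle u,\hat b_k\rangle|\le1/(4\sqrt{2n})$ with probability of order $n^{-(K-N+1)/2}$. If both events occur, $n$ steps change the component of the residual along $u$ by at most $\|t\|/4$. Then $D_n\ge D_0/16$, which proves both lower bounds.

\begin{thebibliography}{99}

\bibitem{lcc}
R.~R. M\"uller, B.~G\"ade, and A.~Bereyhi, ``Linear computation coding,'' arXiv:2102.00398, 2021.

\bibitem{dcc}
H.~Rosenberger, J.~S. Fr\"ohlich, A.~Bereyhi, and R.~R. M\"uller, ``Linear computation coding: Exponential search and reduced-state algorithms,'' in \textit{Proc. Data Compression Conf.}, 2023, arXiv:2301.05615.

\bibitem{graph}
H.~Rosenberger, A.~Bereyhi, and R.~R. M\"uller, ``Graph-based algorithms for linear computation coding,'' arXiv:2401.08249, 2024.

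\bibitem{alg}
R.~R. M\"uller, B.~M.~W. G\"ade, and A.~Bereyhi, ``Linear computation coding: A framework for joint quantization and computing,'' \textit{Algorithms}, vol.~15, no.~7, p.~253, 2022.

\bibitem{pip}
N.~Pippenger, ``On the evaluation of powers and monomials,'' \textit{SIAM J. Comput.}, vol.~9, no.~2, pp.~230--250, 1980.

\bibitem{twig}
A.~Ali and S.~Lefkimmiatis, ``Every weight is a path of shared discrete decisions,'' arXiv:2610.31931, 2026.

\bibitem{mallat}
S.~G. Mallat and Z.~Zhang, ``Matching pursuits with time-frequency dictionaries,'' \textit{IEEE Trans. Signal Process.}, vol.~41, no.~12, pp.~3397--3415, 1993.

\bibitem{equitz}
W.~H.~R. Equitz and T.~M. Cover, ``Successive refinement of information,'' \textit{IEEE Trans. Inf. Theory}, vol.~37, no.~2, pp.~269--275, 1991.

\bibitem{sparc}
R.~Venkataramanan, T.~Sarkar, and S.~Tatikonda, ``Lossy compression via sparse linear regression: Computationally efficient encoding and decoding,'' \textit{IEEE Trans. Inf. Theory}, vol.~60, no.~6, pp.~3265--3278, 2014.

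\bibitem{dembo}
A.~Dembo and I.~Kontoyiannis, ``Source coding, large deviations, and approximate pattern matching,'' \textit{IEEE Trans. Inf. Theory}, vol.~48, no.~6, pp.~1590--1615, 2002.

\bibitem{katok}
A.~Katok and B.~Hasselblatt, \textit{Introduction to the Modern Theory of Dynamical Systems}. Cambridge University Press, 1995.

\bibitem{khanin}
K.~M. Khanin and E.~B. Vul, ``Circle homeomorphisms with weak discontinuities,'' \textit{Advances in Soviet Mathematics}, vol.~3, pp.~57--98, 1991.

\bibitem{feely}
O.~Feely and L.~O. Chua, ``The effect of integrator leak in $\Sigma$-$\Delta$ modulation,'' \textit{IEEE Trans. Circuits Syst.}, vol.~38, no.~11, pp.~1293--1305, 1991.

\bibitem{fletcher}
A.~K. Fletcher, S.~Rangan, V.~K. Goyal, and K.~Ramchandran, ``Denoising by sparse approximation: Error bounds based on rate-distortion theory,'' \textit{EURASIP J. Appl. Signal Process.}, 2006.

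\bibitem{ball}
K.~Ball, ``An elementary introduction to modern convex geometry,'' in \textit{Flavors of Geometry}. Cambridge University Press, 1997, pp.~1--58.

\end{thebibliography}
\end{document}
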